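\documentclass[final,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\begin{document}

\begin{frontmatter}

\title{Near-Optimal Finite-State Entropy Coding of Every Memoryless Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Entropy coding \sep asymmetric numeral systems \sep state complexity \sep
normalisation \sep Fisher information \sep Diophantine approximation
\end{keyword}

\begin{abstract}
Tabled asymmetric numeral systems round the symbol probabilities to multiples of $1/M$, where $M$ is the number of states. The best rounding can be found in linear time, but it does not tell us how well a coder with $M$ states can compress. We answer this question for every memoryless source $p$ on a finite alphabet. Up to factors $\mathcal O(\log^2(1/\varepsilon))$ in the number of states and in the redundancy, with absolute constants, the number of states needed for expected redundancy $\varepsilon$ per symbol is the least positive integer $k$ with $|1-\sum_x p_x^{1+2\pi ik/\ln 2}|\le\varepsilon k^2$, plus $\min\{1/\varepsilon,1/(1-\max_xp_x)\}$. The lower bound holds for all lossless finite-state coders with binary output. The upper bound is attained by normalising code lengths in place of frequencies. In particular, if no symbol has probability above $1/2$, then $\mathcal O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ states suffice however large the alphabet is. For the uniform source on $r$ symbols, with $r$ not a power of two, the limit superior of the exponent with which the redundancy decays in $M$ is one plus the irrationality exponent of $\log_2r$.
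\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider a source that emits independent symbols $X_1,X_2,\dots$ from an alphabet $\mathcal X$ of finite size $r\ge2$, with probabilities $p_x>0$. We write $\log$ for the binary logarithm, $\alpha_x=\log(1/p_x)$ for the ideal code lengths, $\mathrm H(p)$ for the entropy, and $\delta=1-\max_xp_x$.

A \emph{coder} is a deterministic finite automaton with an initial state. On reading $x$ in state $z$, it moves to a state $g(z,x)$ and writes a binary word of length $\ell(z,x)\ge0$. It is \emph{lossless} if an input of known length is determined by the starting state, the output and the final state~\cite{ZL}. This covers tabled and streaming asymmetric numeral systems (ANS), block codes, codes with a finite parsing dictionary, and arithmetic coders with bounded registers. The \emph{rate} is the limit of the expected output length per symbol, and the \emph{redundancy} is the rate minus $\mathrm H(p)$. Our aim is to determine $N(\varepsilon)$, the least number of states of a lossless coder with redundancy at most $\varepsilon$.

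The answer is given by one exponential sum. Put
\begin{equation}
\varphi(k)=\sum_{x}p_xe^{2\pi ik\alpha_x},\qquad \psi(k)=|1-\varphi(k)|,
\end{equation}
and define
\begin{equation}
K(\varepsilon)=\min\{k\in\Z_{\ge1}:\psi(k)\le\varepsilon k^2\},\qquad
N^\star(\varepsilon)=K(\varepsilon)+\min\{1/\varepsilon,1/\delta\}.
\end{equation}
Since $\psi\le2$, we have $K(\varepsilon)\le\lceil\sqrt{2/\varepsilon}\,\rceil$. We prove that there is an absolute constant $C$ such that, for every $p$ and every $0<\varepsilon\le1/2$,
\begin{equation}\label{eq:main}
\tfrac1{36}\,N^\star(\Lambda\varepsilon)\;\le\;N(\varepsilon)\;\le\;\Lambda\,N^\star(\varepsilon/C),
\qquad \Lambda=C\log^2(1/\varepsilon).
\end{equation}
No arithmetic or genericity assumption is made on $p$, and the alphabet may grow as $\varepsilon$ shrinks. The bounds therefore apply to the rational laws that arise from symbol counts, including very skewed ones.

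Throughout, $\|t\|$ is the distance from $t$ to the nearest integer. Implied constants are absolute unless stated otherwise.

\section{Prior Art}

Tabled ANS~\cite{Duda} with $M$ states first replaces $p$ by a law $q$ whose values are multiples of $1/M$. Szewczyk~\cite{Szewczyk}, whose paper is our starting point, minimises the divergence $\mathrm D(p\|q)$ in linear time. That paper notes that the cost is $\mathcal O(1/M^2)$ for fixed $p$, and shows that its supremum over $p$ is $\log\frac{M}{M-r+1}$, approached by sources with one almost certain symbol. Reznik~\cite{Reznik} bounds the cost of finite precision through Diophantine approximation of $p$. Both measure the rounding alone. For the complete coder, Kosolobov~\cite{Kosolobov} proves redundancy $\mathrm D(p\|q)+\mathcal O(r/M)$. Yamamoto and Iwata~\cite{YI} introduce a wider class of backward-decoded coders, the asymmetric encoding-decoding schemes, and prove convergence to the entropy at speed $1/M$. For the related problem of random sampling, Draper and Saad~\cite{DS} obtain lower bounds of $\Omega(\log(1/\varepsilon))$ bits of memory by assigning an information content to each state. None of these results gives matching bounds on the number of states for an arbitrary source.

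We use several known ideas. The spectral form of Kraft's inequality is due to Merhav~\cite{Merhav}, after Ziv and Lempel~\cite{ZL}. Khodak~\cite{Khodak} related redundancy to the squared distance of ideal lengths from the integers; see also~\cite{BDS}. The function $1-\sum_xp_x^s$ is familiar from the analysis of Tunstall codes~\cite{DrSz}. Fractional code lengths go back to Rissanen's arithmetic code~\cite{Rissanen}. Lemma~\ref{lem:split} is a form of state splitting~\cite{ACH}, carried out along binary expansions as in Knuth and Yao's sampler~\cite{KY}. Deducing almost invariance from small entropy growth is standard for random walks on groups~\cite{KV}. What we add is a heat-flow argument that extracts a good denominator $k$ from any efficient coder, and a correction that turns any good denominator into an efficient coder.

\section{A lower bound for all coders}

We first show that a coder with small redundancy must track the sum $S_n=\alpha_{X_1}+\dots+\alpha_{X_n}$ modulo $1$, using one point of the circle for each state.

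\begin{lemma}\label{lem:phase}
Suppose a lossless coder has at most $M$ states and redundancy at most $\varepsilon$. Then there are random points $\Theta_0,\Theta_1,\dots$ of $\R/\Z$, with a common law that has at most $M$ atoms, such that $\Theta_0$ is independent of the source and
\[
\E\|\Theta_n-\Theta_0-S_n\|^2\le5n\varepsilon\qquad(n\ge0).
\]
\end{lemma}
\begin{proof}
The states form a Markov chain, and the rate is a convex combination of the stationary rates of its closed communicating classes. Restrict to a class with redundancy at most $\varepsilon$. Draw $Z_0$ from its stationary law, independently of the source, and let $Z_n=g(Z_{n-1},X_n)$.

The matrix $G_{zz'}=\sum_{x:\,g(z,x)=z'}2^{-\ell(z,x)}$ is irreducible. Distinct words of length $n$ leading from $z$ to $z'$ have distinct outputs, so $(G^n)_{zz'}\le1+n\max\ell$. The spectral radius is thus at most $1$, and the Perron--Frobenius theorem gives a positive vector $v$ with $Gv\le v$. Put $\theta(z)=-\log v_z$ and
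\begin{equation}\label{eq:excess}
\Delta(z,x)=\ell(z,x)-\alpha_x+\theta(g(z,x))-\theta(z),
\qquad\text{so that}\qquad\sum_xp_x2^{-\Delta(z,x)}\le1.
\end{equation}
The sum $E_n=\sum_{j=1}^n\Delta(Z_{j-1},X_j)$ satisfies $\E2^{-E_n}\le1$ and, by stationarity, $\E E_n\le n\varepsilon$. Hence $\E F(E_n)\le n\varepsilon\ln2$ for $F(t)=2^{-t}-1+t\ln2$. This function is at least $(t\ln2)^2/3$ for $|t|\le1/2$ and increases away from $0$, so $F(t)\ge(\|t\|\ln2)^2/3$ for all $t$. Thus $\E\|E_n\|^2\le5n\varepsilon$. Take $\Theta_n=\theta(Z_n)\bmod1$. As lengths are integers, $E_n\equiv\Theta_n-\Theta_0-S_n$ modulo $1$.
\end{proof}

Next we smooth the law of $\Theta_0$. Let $\Gamma$ be an independent standard normal variable. For $s>0$, let $u=u_s$ be the density of $\Theta_0+\sqrt s\,\Gamma$ on $\R/\Z$; it is smooth and positive. Put
\[
f=\sqrt u,\qquad w_k=|\hat f(k)|^2,\qquad J=J(s)=\int\frac{(u')^2}{u}.
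\]
Then $\sum_{k\in\Z}w_k=1$. On the real line, $u(y)e^{y^2/2s}$ is a positive combination of exponentials and so is log-convex. Therefore
\begin{equation}\label{eq:convex}
(\ln u)''\ge-1/s,\qquad J=-\int u\,(\ln u)''\le1/s.
\end{equation}

\begin{lemma}\label{lem:scale}
If $\Theta_0$ takes at most $M$ values, there is an $s>0$ for which
\[
\beta:=sJ\ge\frac1{4\ln(8M)}
\qquad\text{and}\qquad
\sum_{\sqrt J/(8\pi)\le|k|\le4M}w_k\ge\frac\beta{128}.
\]
\end{lemma}
\begin{proof}
Write $\dot J=dJ/ds$. From $\partial_su=u''/2$, integration by parts gives the identities of de Bruijn~\cite{Stam} and McKean~\cite{McKean},
\[
\frac d{ds}\int u\ln u=-\frac J2,\qquad \dot J=-\int u\bigl((\ln u)''\bigr)^2 .
\]
In terms of $f$, we have $J=4\int(f')^2$ and $-\dot J=4\int(f''-(f')^2/f)^2$. Since $\int f''(f')^2/f=\frac13\int(f')^4/f^2$, it follows that $-\dot J\ge4\int(f'')^2$.

Let $s_0=(8M)^{-2}$. The entropy of a mixture of $M$ wrapped normal laws of variance $s_0$ is at most $\ln M+\frac12\ln(2\pi es_0)<-0.6$, so $\int u\ln u>0.6$ at $s=s_0$. At $s=1$ we have $\int u\ln u\le\int(u-1)^2\le\sum_{k\ne0}e^{-4\pi^2k^2}<0.1$. Hence $I=\int_{s_0}^1J\,ds\ge1$. By~\eqref{eq:convex},
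\[
-\int_{s_0}^1s\dot J\,ds\le s_0J(s_0)+I\le2I,
\qquad\text{so}\qquad
\int_{s_0}^1\Bigl(J+\frac{s\dot J}4\Bigr)ds\ge\frac12 .
\]
As $\int_{s_0}^1ds/s=2\ln(8M)$, some $s\in[s_0,1]$ has $s(J+s\dot J/4)\ge1/(4\ln(8M))$. Since $\dot J\le0$, this gives the bound on $\beta$. It also gives $-\dot J\le4J/s$, so Parseval's identity yields
\[
\sum_k(2\pi k)^2w_k=\frac J4,\qquad\sum_k(2\pi k)^4w_k\le\frac Js .
\]
In the first sum, the terms with $(2\pi k)^2>8/s$ contribute at most $J/8$, and those with $(2\pi k)^2<J/16$ at most $J/16$. The remaining terms contribute at least $J/16$, so their weights $w_k$ add up to at least $sJ/128$. They satisfy $\sqrt J/(8\pi)\le|k|\le\sqrt{8/s_0}/(2\pi)\le4M$.
\end{proof}

\begin{theorem}\label{thm:lower}
If a lossless coder has at most $M$ states and redundancy at most $\varepsilon$, where $\varepsilon>0$, then
\begin{enumerate}
\item[(i)] $\rho:=\min_{1\le k\le4M}\psi(k)/k^2=\mathcal O(\varepsilon\ln^2(8M))$;
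\item[(ii)] $M\ge\frac1{32}\min\{1/\varepsilon,1/\delta\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part (i).} We may assume $\rho>0$. Take the points of Lemma~\ref{lem:phase} and the scale $s$ of Lemma~\ref{lem:scale}. Let $\tau$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $t=64\pi^2/(\rho J)$. Put
\[
Y_0=\Theta_0+\sqrt s\,\Gamma,\qquad Y_1=\Theta_\tau+\sqrt s\,\Gamma .
\]
Both have density $u$. Moreover $Y_0+S_\tau=Y_1-\xi$ on the circle, for a real variable $\xi$ with $\E\xi^2\le5t\varepsilon$.

In nats, the divergence between two densities is at least the squared $L^2$ distance between their square roots. Apply this to $u(\cdot-S_\tau)$ and $u$. Since $S_\tau$ is independent of $Y_0$,
\begin{equation}\label{eq:hell}
\begin{aligned}
\E\int\bigl(f(y-S_\tau)-f(y)\bigr)^2dy
&\le\E\ln u(Y_0)-\E\ln u(Y_0+S_\tau)\\
&=\E\bigl[\ln u(Y_1)-\ln u(Y_1-\xi)\bigr]\\
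&\le\E\bigl[\xi\,(\ln u)'(Y_1)\bigr]+\frac{\E\xi^2}{2s}
\le\sqrt{5t\varepsilon J}+\frac{5t\varepsilon}{2s}.
\end{aligned}
\end{equation}
The last line uses~\eqref{eq:convex} and the Cauchy--Schwarz inequality.

We have $\E e^{2\pi ikS_\tau}=1/(1+\zeta_k)$ with $\zeta_k=t(1-\varphi(k))$. The left side of~\eqref{eq:hell} is therefore
\[
2\sum_kw_k\Bigl(1-\operatorname{Re}\frac1{1+\zeta_k}\Bigr),
\]
a sum of non-negative terms. For $k$ in the range of Lemma~\ref{lem:scale}, $|\zeta_k|\ge t\rho k^2\ge1$. Then $|1+\zeta_k|^2\ge2+2\operatorname{Re}\zeta_k$, and the bracket is at least $1/2$. With $\chi=5t\varepsilon J=320\pi^2\varepsilon/\rho$ we obtain
\[
\frac\beta{128}\le\sqrt\chi+\frac\chi{2\beta}.
\]
This forces $\sqrt\chi\ge\beta/256$, so $\rho=\mathcal O(\varepsilon/\beta^2)$, as claimed.

\emph{Part (ii).} We may assume $M<1/(32\delta)$. Let $*$ be the most likely symbol, so $\alpha_*\le2\delta$. In the notation of~\eqref{eq:excess}, put $b(z)=\Delta(z,*)+\alpha_*$. The numbers $p_x2^{-\Delta(z,x)}$ with $x\ne*$ have a positive sum $q(z)\le1-2^{-b(z)}$. Hence $b(z)>0$ and $q(z)\le b(z)\ln2$.

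Around a cycle of $*$-transitions, the sum of $b$ equals the output length, so it is a positive integer. A run of $M$ symbols $*$ traverses such a cycle and has probability at least $1-M\delta\ge1/2$. Thus $\E b(Z_0)\ge1/(2M)$. By the log-sum inequality and $\ln t\le t/2$,
\[
\sum_xp_x\Delta(z,x)\ge(1-\delta)(b(z)-\alpha_*)-\delta\log\frac{q(z)}\delta
\ge\Bigl(\frac12-\delta\Bigr)b(z)-2\delta .
\]
Averaging over $Z_0$ gives $\varepsilon\ge1/(8M)-2\delta\ge1/(16M)$.
\end{proof}

\section{A near-optimal length normaliser}

We now round code lengths to multiples of $1/k$. A \emph{$k$-normalisation} is a deterministic finite automaton with state set $\mathcal Y$, transitions $g(y,x)$ and integer costs $a(y,x)$, which may be negative. Its rate is the limit of the expected cost per symbol, divided by $k$. It has \emph{slack} $\eta\in(0,1]$ if there are positive weights $\omega(y)$ with
\begin{equation}\label{eq:slack}
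\sum_{(y,x):\,g(y,x)=y'}\omega(y)\,2^{-a(y,x)/k}\le2^{-\eta}\omega(y')\qquad(y'\in\mathcal Y).
\end{equation}
The first lemma shows that such fractional lengths can be realised with no further loss in rate.

\begin{lemma}\label{lem:split}
A $k$-normalisation with slack $\eta$ yields a lossless coder with the same rate and at most $k|\mathcal Y|(\lceil\log(1/\eta)\rceil+2)$ states.
\end{lemma}
\begin{proof}
Form the nodes $(y,j)$ with $0\le j<k$. On symbol $x$, the node $(y,j)$ moves to $(g(y,x),j')$ with integer \emph{carry} $m$, where $j+a(y,x)=km+j'$. Let $U(y,j)$ be $\omega(y)2^{j/k}$ truncated to its $\lceil\log(1/\eta)\rceil+2$ leading binary digits. Truncation retains a fraction at least $1-\eta/2\ge2^{-\eta}$. Since $y$, $x$ and $j'$ determine $j$, condition~\eqref{eq:slack} gives
\begin{equation}\label{eq:flow}
\sum U(y,j)\,2^{-m}\le2^{j'/k}\,2^{-\eta}\omega(y')\le U(y',j'),
\end{equation}
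where the sum runs over the transitions entering $(y',j')$.

The coder has a state $(y,j,i)$ for each power $2^i$ in the binary expansion of $U(y,j)$. Fix a node $(y',j')$ and regard its states as bins of sizes $2^{i'}$. Regard each pair of a state $(y,j,i)$ and a symbol leading to this node as an item of size $2^{i-m}$. These items can be packed into the bins. Indeed, merge equal items in pairs until all sizes differ. They then form the binary expansion of a number that is at most $U(y',j')$, by~\eqref{eq:flow}. Match the two expansions from the top. At the first difference, if there is one, a bin is free and is larger than all remaining items together.

Send each item to the state that is its bin, and give it the length $i'-i+m\ge0$. The lengths entering a state satisfy Kraft's inequality, so we can choose words of these lengths, none a suffix of another. The final state and the end of the output then determine the last symbol and the previous state, so the coder is lossless. Along any input the terms $i'-i$ and $j'-j$ telescope. The output length therefore differs from the total cost divided by $k$ by an amount bounded independently of the input.
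\end{proof}

The next lemma gives some freedom in the choice of $k$.

\begin{lemma}\label{lem:den}
For positive integers $j$ and $k_1$ we have $\psi(jk_1)\le j^2\psi(k_1)$. Moreover, some integer $k\in[k_1,k_1+1/\delta+1]$ has $\psi(k)\le15\delta$.
\end{lemma}
\begin{proof}
For $|z|=1$,
\[
|1-z^j-j(1-z)|=|1-z|\,\Bigl|\sum_{l=0}^{j-1}(z^l-1)\Bigr|\le\binom j2|1-z|^2=j(j-1)\operatorname{Re}(1-z).
\]
Averaging over $z=e^{2\pi ik_1\alpha_x}$ proves the first claim. The second is trivial for $\delta\ge2/15$. Otherwise the most likely symbol has $\delta\le\alpha_*\le2\delta$. The least $k\ge k_1$ with $k\alpha_*\ge\lceil k_1\alpha_*\rceil$ lies in the stated interval and has $\|k\alpha_*\|\le\alpha_*$. Hence $\psi(k)\le2\pi\alpha_*+2\delta\le15\delta$.
\end{proof}

Rounding each $\alpha_x$ to the nearest multiple of $1/k$ leaves a mean error that may be of order $\psi(k)/k$, whereas our target is $\psi(k)/k^2$. We cancel the mean by occasional corrections. The source itself decides when they occur, so that only logarithmically many states are needed to schedule them.

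\begin{lemma}\label{lem:tune}
There is an absolute constant $k_0\in\Z_{\ge1}$ with the following property. Let $k\ge k_0$, $0<\gamma\le15\delta$ and $\psi(k)\le\gamma$, and put $\eta=\gamma/k^2$. Then there is a $k$-normalisation with $2\lceil\log(1/\eta)\rceil$ states, slack $\eta$ and rate at most $\mathrm H(p)+\mathcal O(\eta)$.
\end{lemma}
\begin{proof}
Put $Q=\gamma/\delta\le15$ and $L=\lceil\log(1/\eta)\rceil$, and assume $k\ge30$.

\emph{Rounding.} Let $a_x$ be an integer nearest to $k\alpha_x$, and let $d^\circ_x=a_x-k\alpha_x$. For $|t|\le1/2$ we have $1-\cos2\pi t\ge8t^2$ and $|2\pi t-\sin2\pi t|\le21t^2$. The real and imaginary parts of $1-\varphi(k)$ thus give $\E(d^\circ)^2\le\gamma/8$ and $|\E d^\circ|\le\gamma$, with expectations over one symbol. To make room for the slack, put $d_x=d^\circ_x-k\eta$. Then $|d_x|\le1$, $|\E d|\le2\gamma$ and $\E d^2\le\gamma$, so
\begin{equation}\label{eq:mgf}
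\E e^{td}\le1+t\,\E d+t^2\E d^2\le e^{3|t|\gamma}\qquad(|t|\le1).
\end{equation}

\emph{Phrases.} Build a set $\mathcal A$ by taking symbols in decreasing order of probability until $p(\mathcal A)\ge1/3$. Then $\delta/3\le1-p(\mathcal A)\le\delta$. A \emph{round} is a possibly empty run of symbols in $\mathcal A$ followed by one symbol outside $\mathcal A$. It \emph{succeeds} if the run has odd length, which has probability $h=p(\mathcal A)/(1+p(\mathcal A))\in[1/4,1/2]$. A \emph{phrase} ends with its first failed round or its $L$th success. An automaton with $2L$ states parses the input into independent phrases by storing the number of successes and the parity of the current run.

Let $T$ be the length of a phrase, $B$ its number of successes, and $V$ the sum of $d_x$ over its symbols. The probabilities $P_j=\Pr(B=j)$ are $h^j(1-h)$ for $j<L$ and $h^L$ for $j=L$. Thus
\[
P_0\ge\tfrac12,\qquad P_{j-1}\le4P_j,\qquad P_L\le\eta\le Q/k .
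\]
From every state, the phrase ends within two symbols with probability at least $\delta/9$, so $\Pr(T>2n)\le(1-\delta/9)^n$. A phrase also contains at least one round. Hence $1/\delta\le\E T\le18/\delta$, and $\E e^{t\delta T}\le1+\mathcal O(t)$ for $0\le t\le1/36$. Wald's identity gives $|\E V|\le36Q$.

Fix $\lambda=10^{-4}$. By~\eqref{eq:mgf} and optional stopping for non-negative supermartingales, $\E e^{\pm2\lambda V-6\lambda\gamma T}\le1$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:V}
\E e^{\pm\lambda V}\le\bigl(\E e^{6\lambda Q\delta T}\bigr)^{1/2}\le1+\mathcal O(Q).
\end{equation}

\emph{Corrections.} Let $\sigma\in[0,1]$ be a parameter and put $b=\sigma Q-\E V$, so $|b|\le37Q$. Expand $b$ greedily: starting from the remainder $b$, for $j=0,\dots,L$ let $c_j$ be the remainder divided by $P_j$ and rounded towards zero, and subtract $c_jP_j$ from the remainder. No $c_j$ has the sign opposite to $b$, and
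\[
|c_0|\le2|b|,\qquad|c_j|\le4\quad(j\ge1),\qquad\E|c_B|\le|b|,\qquad|\E c_B-b|\le Q/k .
\]
In particular $\E\cosh(\lambda c_B)\le1+\mathcal O(Q)$. By~\eqref{eq:V} and convexity, $W=V+c_B$ satisfies $\E\cosh(\lambda W/2)\le1+\mathcal O(Q)$. For $0<t\le\lambda/2$, comparison of power series gives
\[
e^{-tW}-1+tW\le(2t/\lambda)^2\bigl(e^{\lambda|W|/2}-1-\lambda|W|/2\bigr)\le2(2t/\lambda)^2\bigl(\cosh(\lambda W/2)-1\bigr).
\]
So there is an absolute constant $C_1$, valid for all $\sigma\in[0,1]$, with
\begin{equation}\label{eq:W}
\E e^{-tW}\le1-t\,\E W+C_1t^2Q\qquad(0<t\le\lambda/2).
\end{equation}
Now choose $k_0=\lceil\max\{2/\lambda,C_1+1\}\rceil$ and $\sigma=(C_1+1)/k$. Then $C_1Q/k\le\E W\le(C_1+2)Q/k$, and~\eqref{eq:W} with $t=(\ln2)/k$ gives $\E2^{-W/k}\le1$.

\emph{Rate and slack.} Charge $a_x$ for each symbol $x$, and add $c_B$ on the transition that ends a phrase. By the renewal--reward theorem, the rate is
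\[
\mathrm H(p)+\eta+\frac{\E W}{k\,\E T}\le\mathrm H(p)+(C_1+3)\eta .
\]
Give a transition of cost $a$ the weight $2^{\eta-a/k}$, and a word the product of the weights along it. The weight of a phrase is its probability times $2^{-W/k}$, so all phrases together weigh at most $1$. Let $\omega(y)$ be the total weight of the words that are proper prefixes of phrases and lead to $y$, counting the empty word at the initial state. This is positive. It is finite because one fixed suffix completes all these words to distinct phrases.

The sum $\sum_{g(y,x)=y'}\omega(y)2^{\eta-a(y,x)/k}$ is the weight of the non-empty proper prefixes leading to $y'$, plus the weight of all phrases if $y'$ is the initial state. As the empty word has weight $1$, the sum is at most $\omega(y')$. This is~\eqref{eq:slack}.
\end{proof}

Algorithm~\ref{alg:main} puts these steps together. If $\delta<\varepsilon$, it rounds all lengths upwards. The resulting one-state normalisation has slack $1/k$ and rate at most $\mathrm H(p)+2\varepsilon$, so Lemma~\ref{lem:split} gives $\mathcal O(\varepsilon^{-1}\log(1/\varepsilon))$ states.

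Otherwise, let $k_1=k_0K(\varepsilon)$. By Lemma~\ref{lem:den}, $\psi(k_1)\le\varepsilon k_1^2$. If also $\psi(k_1)\le15\delta$, the search stops at $k_1$. If not, then $15\delta<\varepsilon k_1^2$, and the second part of that lemma supplies an admissible $k$. In both cases
\[
k\le k_0K(\varepsilon)+1/\delta+1=\mathcal O(N^\star(\varepsilon))=\mathcal O(1/\varepsilon).
\]
Consequently $\eta=\min\{15\delta/k^2,\varepsilon\}$ is $\Omega(\varepsilon^3)$, and Lemmas~\ref{lem:split} and~\ref{lem:tune} give $\mathcal O(k\log^2(1/\varepsilon))$ states. Thus the algorithm always returns a coder with redundancy $\mathcal O(\varepsilon)$ and $\mathcal O(N^\star(\varepsilon)\log^2(1/\varepsilon))$ states.

\begin{algorithm}[t]
\caption{Length normalisation}
\label{alg:main}
\begin{algorithmic}[1]
\Require law $p$, accuracy $0<\varepsilon\le1/2$
\If{$\delta<\varepsilon$}
  \State $k\gets\lceil1/\varepsilon\rceil$
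  \State form the one-state $k$-normalisation with costs $\lceil k\alpha_x\rceil+1$
\Else
  \State $k\gets$ the least integer $k\ge k_0K(\varepsilon)$ with $\psi(k)\le\min\{15\delta,\varepsilon k^2\}$
  \State form the $k$-normalisation of Lemma~\ref{lem:tune} with $\gamma=\min\{15\delta,\varepsilon k^2\}$
\EndIf
\State \Return the coder obtained from it by Lemma~\ref{lem:split}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every memoryless source on a finite alphabet of at least two symbols and every $0<\varepsilon\le1/2$,
\[
\tfrac1{36}\,N^\star(\Lambda\varepsilon)\le N(\varepsilon)\le\Lambda\,N^\star(\varepsilon/C),\qquad\Lambda=C\log^2(1/\varepsilon).
\]
\end{theorem}
\begin{proof}
As $N^\star$ is non-increasing, enlarging $C$ weakens both bounds. For the upper bound, run Algorithm~\ref{alg:main} with accuracy a small constant multiple of $\varepsilon$. This also shows that $M=N(\varepsilon)$ satisfies $\ln(8M)=\mathcal O(\log(1/\varepsilon))$. Theorem~\ref{thm:lower} then gives $K(\Lambda\varepsilon)\le4M$ and $\min\{1/\varepsilon,1/\delta\}\le32M$, and the lower bound follows by addition.
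\end{proof}

The coder is decoded backwards, as ANS is, with one prefix-code look-up per symbol. It is an asymmetric encoding-decoding scheme in the sense of~\cite{YI}, so that class is optimal among all lossless coders up to the factors in~\eqref{eq:main}. We note that we count states, and that the transition table has $r$ entries per state. Our constants are large, and we make no claim about practical table sizes.

\section{Worst-case and asymptotic cost of finite memory}

Frequency normalisation needs $M\ge r$, and its worst-case cost grows with $r$~\cite{Szewczyk}. For the best coder, the alphabet size drops out of the worst case. The sources with one almost certain symbol remain hard.

\begin{theorem}\label{thm:worst}
Let $0<\varepsilon,\delta\le1/2$ and $A=\sqrt{\delta/\varepsilon}+\min\{1/\varepsilon,1/\delta\}$. The supremum of $N(\varepsilon)$ over all finite alphabets and all $p$ with $\max_xp_x=1-\delta$ is $\Omega(A/\log(1/\varepsilon))$ and $\mathcal O(A\log^2(1/\varepsilon))$. Every source with $\max_xp_x\le1/2$ has $N(\varepsilon)=\mathcal O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$.
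\end{theorem}
\begin{proof}
\emph{Upper bounds.} Lemma~\ref{lem:den} with $k_1=\lceil\sqrt{15\delta/\varepsilon}\,\rceil$ gives $K(\varepsilon)\le k_1+1/\delta+1$. We also have $K(\varepsilon)\le\lceil\sqrt{2/\varepsilon}\,\rceil$. Hence $N^\star(\varepsilon)=\mathcal O(A)$, and $N^\star(\varepsilon)=\mathcal O(\varepsilon^{-1/2})$ when $\max_xp_x\le1/2$. Apply these estimates at $\varepsilon/C$ in Theorem~\ref{thm:main}.

\emph{Lower bound.} Fix an integer $n>1+\sqrt{\delta/\varepsilon}$. Take one symbol of probability $1-\delta$ and, for each $0\le j<n$, a group of $\lfloor2^{m+j/n}\rfloor$ symbols of probability $t2^{-j/n}$, where $t$ makes the total $1$. As $m\to\infty$, the mass of each group tends to $\delta/n$. Since $\sum_je^{2\pi ikj/n}=0$ for $1\le k<n$, the groups contribute at most $\delta/2$ to $|\varphi(k)|$ once $m$ is large. Thus $\psi(k)\ge\delta/2$ for these $k$, and $K(\Lambda\varepsilon)\ge\sqrt{\delta/(2\Lambda\varepsilon)}$. Theorem~\ref{thm:main} accounts for the first term of $A$, and Theorem~\ref{thm:lower}(ii) for the second.
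\end{proof}

For a fixed source, the logarithmic factors do not affect exponents. Let $R(M)$ be the infimum of the redundancies of lossless coders with at most $M$ states. Call $p$ \emph{dyadic} if all $\alpha_x$ are integers, in which case $R(1)=0$. Recall that the irrationality exponent $\mu(\alpha)$ of an irrational $\alpha$ is $1+\limsup_k\log(1/\|k\alpha\|)/\log k$.

\begin{theorem}\label{thm:exp}
For every fixed non-dyadic $p$,
\[
\limsup_{M\to\infty}\frac{\log(1/R(M))}{\log M}=2+\nu,
\qquad\text{where}\qquad
\nu=\limsup_{k\to\infty}\frac{\log(1/\psi(k))}{\log k}.
\]
Moreover:
\begin{enumerate}
\item[(i)] $\nu\ge2/(d+1)$, where $d$ is the dimension of the rational span of the $\alpha_x$ in $\R/\mathbb Q$;
\item[(ii)] $\nu$ is finite if all $p_x$ are rational;
\item[(iii)] $2+\nu=1+\mu(\log r)$ if $p$ is uniform.
\end{enumerate}
\end{theorem}
\begin{proof}
Here constants may depend on $p$ and on the exponent $\nu'$ below. If $\psi(k)=0$, then every $p_x$ is an integer power of $2^{1/k}$. The numbers $1,2^{1/k},\dots,2^{(k-1)/k}$ are linearly independent over $\mathbb Q$, so $\sum_xp_x=1$ would force $p$ to be dyadic. Hence $\psi(k)>0$ for all $k\ge1$, and $d\ge1$. Also $\nu\ge0$, as $\psi\le2$.

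If $\nu'>\nu$, then $\psi(k)=\Omega(k^{-\nu'})$, and Theorem~\ref{thm:lower}(i) gives $R(M)=\Omega(M^{-2-\nu'}/\ln^2(8M))$. If $-1<\nu'<\nu$, then infinitely many $k$ have $K(k^{-2-\nu'})\le k$. For these, Algorithm~\ref{alg:main} gives redundancy $\mathcal O(k^{-2-\nu'})$ with $\mathcal O(k\log^2k)$ states. This proves the identity.

\emph{Part (i).} Choose $v\in\R^d$, vectors $n_x\in\Z^d$ and an integer $q\ge1$ with $q\alpha_x-n_x\cdot v\in\Z$ for all $x$. For $t>1$, consider the points $(j,y)\in\R\times\R^d$ with
\[
|j|\le C't^{(d+1)/2},\qquad\max_l|y_l|\le t^{-1/2},\qquad\Bigl|\sum_xp_x\,n_x\cdot y\Bigr|\le1/t .
\]
They form a symmetric convex body, whose volume exceeds $2^{d+1}$ for a suitable $C'$ independent of $t$. By Minkowski's theorem it contains a non-zero point $(j,y)=(j,jv-m)$ with $j\in\Z$ and $m\in\Z^d$. As $t>1$, we have $j\ne0$ and may take $j>0$. For $k=qj$ we have $k\alpha_x\equiv n_x\cdot y$ modulo $1$, so Taylor's formula gives $\psi(k)=\mathcal O(1/t)=\mathcal O(k^{-2/(d+1)})$. Since $\psi$ does not vanish, $k\to\infty$ with $t$.

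\emph{Part (ii).} Some rational $p_x$ is not a power of two. Baker's theorem~\cite[Theorem~3.1]{Baker} gives a constant $\kappa$ with $\|k\log p_x\|\ge k^{-\kappa}$ for all $k\ge2$, and $\psi(k)\ge8p_x\|k\alpha_x\|^2$.

\emph{Part (iii).} Here $\psi(k)=2|\sin(\pi k\log r)|$, which lies between $4\|k\log r\|$ and $2\pi\|k\log r\|$.
\end{proof}

Thus every fixed source admits redundancy below $1/M^2$ by a power of $M$, for infinitely many $M$. For equiprobable ternary symbols, the exponent in Theorem~\ref{thm:exp} is at least $3$, and it equals $3$ if and only if $\mu(\log3)=2$.

\section{Conclusion}

For every memoryless source on a finite alphabet, the trade-off between states and redundancy is determined by the sequence $|1-\varphi(k)|/k^2$ and the largest symbol probability, up to squared logarithmic factors in both quantities. Normalising code lengths to a well-chosen denominator, with a small correction, attains this trade-off. We leave open how much of the logarithmic factors in~\eqref{eq:main} is necessary.

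\begin{thebibliography}{99}
\bibitem{ACH} R.~L. Adler, D.~Coppersmith, M.~Hassner, Algorithms for sliding block codes, IEEE Trans. Inf. Theory 29 (1983) 5--22.
\bibitem{Baker} A.~Baker, Transcendental Number Theory, Cambridge University Press, 1975.
\bibitem{BDS} Y.~Bugeaud, M.~Drmota, W.~Szpankowski, On the construction of (explicit) Khodak's code and its analysis, IEEE Trans. Inf. Theory 54 (2008) 5073--5086.
\bibitem{DS} T.~L. Draper, F.~A. Saad, Space-entropy lower bounds for random sampling, arXiv:2607.14503 (2026).
\bibitem{DrSz} M.~Drmota, W.~Szpankowski, Redundancy of lossless data compression for known sources by analytic methods, Found. Trends Commun. Inf. Theory 13 (2017) 277--417.
\bibitem{Duda} J.~Duda, Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding, arXiv:1311.2540 (2013).
\bibitem{KV} V.~A. Kaimanovich, A.~M. Vershik, Random walks on discrete groups: boundary and entropy, Ann. Probab. 11 (1983) 457--490.
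\bibitem{Khodak} G.~L. Khodak, Redundancy estimates for word-based encoding of sequences produced by a Bernoulli source (1972), English translation, arXiv:0712.0097.
\bibitem{KY} D.~E. Knuth, A.~C. Yao, The complexity of nonuniform random number generation, in: Algorithms and Complexity, Academic Press, 1976, pp.~357--428.
\bibitem{Kosolobov} D.~Kosolobov, Efficiency of ANS entropy encoders, arXiv:2201.02514 (2022).
\bibitem{McKean} H.~P. McKean, Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas, Arch. Ration. Mech. Anal. 21 (1966) 343--367.
\bibitem{Merhav} N.~Merhav, Generalized forms of the Kraft inequality for finite-state encoders, arXiv:2601.16594 (2026).
\bibitem{Reznik} Y.~Reznik, On precision-redundancy relation in the design of source coding algorithms, arXiv:0712.0057 (2007).
\bibitem{Rissanen} J.~Rissanen, Generalized Kraft inequality and arithmetic coding, IBM J. Res. Dev. 20 (1976) 198--203.
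\bibitem{Stam} A.~J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, Inf. Control 2 (1959) 101--112.
\bibitem{Szewczyk} K.~Szewczyk, Linear KL-optimal frequency normalisation, arXiv:2605.00579 (2026).
\bibitem{YI} H.~Yamamoto, K.~Iwata, Asymmetric encoding-decoding schemes for lossless data compression, arXiv:2601.10991 (2026).
\bibitem{ZL} J.~Ziv, A.~Lempel, Compression of individual sequences via variable-rate coding, IEEE Trans. Inf. Theory 24 (1978) 530--536.
\end{thebibliography}

\end{document}
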